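\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{When Is an Ensemble of Specialists Optimal\\ for Constrained Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles are most useful when their members know different things. Globus-Harris, Gupta, Kearns and Roth gave two methods for ensembling models that predict the objective of a constrained linear optimization problem. They observed that the \emph{white box} method reached the optimal payoff even when each model was trained on a single coordinate. We ask which constraint sets guarantee this. For every downward closed family of feasible sets, we determine the worst case loss of both methods up to a constant factor. Both lose a factor of $\Theta(\sqrt d)$ when the task is to choose $\sqrt d$ out of $d$ items. We then change the white box method so that all models are debiased on the same events. Its worst case loss becomes exactly the locality gap of the family, so it is optimal precisely for matroids. No method driven by the models' actions and self-assessed payoffs does better. For general polytopes, we find the exact amount of overconfidence that the specialists need for the ensemble to be optimal. Finally, on a finite sample and with the zero action infeasible, we show that almost every collection of specialists can be debiased into exact agreement only by memorizing the labels.
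\end{abstract}

\section{Introduction}

The predictions behind a decision often come from several sources. A portfolio manager may have one analyst for each asset, and a dispatcher one traffic model for each road. None of these sources can choose a good action alone, because the constraints couple the coordinate it understands to coordinates that it does not. Together they may know everything that is needed.

Globus-Harris, Gupta, Kearns and Roth \cite{GGKR} give two general methods for combining such models. Their \emph{white box} method follows whichever model expects the most from its own recommended action, after debiasing the models so that these self-assessments can be trusted. Their \emph{black box} method sees only the recommended actions. The guarantees for both compare the ensemble with its constituents. The experiments in \cite{GGKR} show something much stronger. When each model was trained on one coordinate and predicted the mean on the rest, the white box ensemble reached the best possible payoff under both of the constraint sets tested. The black box ensemble did not always do so. In this paper we ask: \emph{for which constraints does ensembling specialists recover the optimal policy, and how much is lost when it does not?}

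\subsection{Our Results}

Write $\OPT$ for the payoff of the Bayes optimal policy and $V$ for the payoff of the ensemble. Suppose first that the feasible actions form a downward closed family of subsets of $[d]$, and that specialist $i$ is Bayes optimal on coordinate $i$. Three parameters of the family govern the ratio $\OPT/V$: its rank $r$, its fractional cover number $\chi$, and the locality gap $\lambda$ of local search that adds one element at a time. Table \ref{tab} gives the bounds, which hold for each family separately.

\begin{table}[h]
\centering
\begin{tabular}{l|c|ccc}
Method & Any family & $\sqrt d$ out of $d$ & Forests of $K_n$ & Matchings of $K_{n,n}$\\
\hline\hline
White box & from $(r-1)/2$ to $r$ & $\Theta(\sqrt d)$ & $\Theta(n)$ & $\Theta(n)$\\
Black box & from $\max(\chi,\lambda)$ to $\chi+\lambda$ & $\Theta(\sqrt d)$ & $\Theta(n)$ & $\Theta(n)$\\
Shared (new) & exactly $\lambda$ & $1$ & $1$ & $2$
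\end{tabular}
\caption{The worst case of $\OPT/V$ over distributions, as the debiasing tolerance tends to zero (Theorems \ref{thm:white}--\ref{thm:shared}). The white box lower bound is for $r\ge5$.}
\label{tab}
\end{table}

The white box method is therefore optimal for choosing one item, but in general it may collect only about two specialists' worth of value. Each model is debiased on its own events, so one model can learn something privately and then outbid the others everywhere. Our \emph{shared} method applies every debiasing step to every model. It keeps the white box guarantees and has ratio $\lambda$, which equals $1$ exactly for matroids. No method that debiases on the basis of actions and self-assessed payoffs has a better ratio on any family.

Beyond matroids, overconfidence restores optimality. Suppose that each specialist multiplies its deviation from the mean by $\kappa$. For any polytope of actions, the shared method is optimal on every distribution if and only if
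\[
\kappa\ \ge\ \max_{a,b\text{ adjacent vertices}}\big|\{i : a_i=0<b_i\}\big|.
\]
Theorem \ref{thm:polytope} proves this in a form that allows inaccurate specialists who cover blocks of coordinates. For nondegenerate convex programs $\kappa=1$ suffices. These include the linear program tested in \cite{GGKR}, and their covariance constrained program at all but finitely many risk levels.

Our last result gives a different route to the best possible payoff. On a finite sample, with the zero action infeasible, almost every collection of specialists has the following property. If white box debiasing drives them to agree on their actions, then the ensemble's payoff tends to the optimum in hindsight (Corollary \ref{cor:mem}). This holds even for specialists that are pure noise.

\subsection{Related Work}

The setting, the two original methods and the coordinate specialists all come from \cite{GGKR}. The debiasing step and its convergence argument come from multicalibration \cite{HKRR}, and conditioning on downstream actions from \cite{Zhao,Noarov}. Related procedures make two models agree on their predictions \cite{RTW} or their actions \cite{DNW}. Recent work characterizes minimax decision rules given one partially calibrated forecast \cite{Kiyani} or several calibrated ones \cite{GLM}. These results do not say when the resulting action is optimal for the pooled knowledge of the models.

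The closest question is whether agreement implies information aggregation. Frongillo, Neyman and Waggoner \cite{FNW} prove that it does when signals are substitutes. Collina et al.\ \cite{Collina} give efficient protocols that aggregate under a weak learning condition, and they also study parties who exchange only actions. Ostrovsky \cite{Ostrovsky} characterizes the securities whose prices aggregate information. The conditions in this literature concern signals, hypothesis classes, or the quantity being predicted. We allow every distribution and place the condition on the constraint set. We know of no earlier characterization of this kind. Lemma \ref{lem:agree} is a version of the classical argument that Bayesians cannot knowingly keep betting against each other \cite{SG}.

Our proofs use the optimality of greedy solutions in matroids \cite{Edmonds} and the critical values familiar from auction design \cite{LOS}. The idea that overconfidence can reveal information otherwise lost to herding appears in \cite{BW}. The contraction estimate in the proof of Lemma \ref{lem:countable} is of a standard kind in the study of products of projections; see \cite{AA}.

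\section{Preliminaries}

Contexts $x\in\cX$ and labels $y\in[-M,M]^d$ are drawn from a distribution $\cD$. We write $\mu(x)=\E[y|x]$ and $m=\E[y]$. Actions lie in a nonempty compact set $\Omega\subseteq[0,1]^d$, and action $a$ earns $a\cdot y$. Let
\[
\sigma(v)=\max_{a\in\Omega}a\cdot v,\qquad \OPT=\E[\sigma(\mu(x))].
\]
The function $\sigma$ is convex, positively homogeneous, nondecreasing in each coordinate, and $\sqrt d$-Lipschitz. Our examples are written without regard to $M$, since the labels and the tolerance below can be rescaled together. For a function $g$ on $\cX$, we write $\|g\|$ for $(\E\|g(x)\|_2^2)^{1/2}$.

A model $h:\cX\to\R^d$ induces the policy $\pi_h(x)\in\arg\max_{a\in\Omega}a\cdot h(x)$, with ties broken by a fixed measurable rule. Its \emph{self-assessed payoff} is $\sigma(h(x))$. For a collection $\bh$ of models, let $s(x)=\max_i\sigma(h_i(x))$ and let $i^*(x)$ be the least index attaining the maximum. The ensemble policy is $\pi_\bh(x)=\pi_{h_{i^*(x)}}(x)$. We always use $V$ for the expected payoff of the policy that a method outputs.

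\begin{definition}[Specialists]
Fix a partition of $[d]$ into blocks $B_1,\dots,B_k$, a bounded estimate $f:\cX\to\R^d$, and a confidence $\kappa>0$. The specialists are
\[
h_i(x)=m+\kappa\,(f(x)-m)|_{B_i},\qquad i\in[k],
\]
where $v|_B$ is $v$ with the coordinates outside $B$ set to zero. The baseline is $h_0(x)=m$. The specialists have error $\eta=\|f-\mu\|$, and are \emph{exact} if $f=\mu$. They are \emph{coordinate specialists} if $B_i=\{i\}$ and $\kappa=1$.
\end{definition}

Experiments A and C of \cite{GGKR} use coordinate specialists.

\subsection{Consistency Conditions}

A model $h$ is \emph{$\alpha$-consistent} on $C\subseteq\cX$ if $\|\E[\1_C\,(y-h(x))]\|_\infty\le\alpha$. To \emph{patch} $h$ on a set $C$ of positive probability is to replace it by $h+\1_C\,\E[y-h(x)|C]$. Divide $[0,1]$ into $1/w\ge2$ buckets of width $w$. The \emph{level sets} of a policy $\pi$ are the sets $\{x:\pi(x)_j\in\tau\}$, for coordinates $j$ and buckets $\tau$. Given $\bh$, let $\calC_i$ consist of the intersections of the level sets of $\pi_{h_i}$ with the sets $\{x:i^*(x)=l\}$.

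The two methods of \cite{GGKR} work in rounds. In each round they compute their events and patch on violated events until none remain. They stop when the recomputed events show no violation.
\begin{itemize}
\item The \emph{white box method} makes each of $h_1,\dots,h_k$ $\alpha$-consistent on its own collection $\calC_i$. It outputs $\pi_\bh$.
\item The \emph{black box method} keeps one model $h$, which we start at $h_0$ as in their experiments. It makes $h$ $\alpha$-consistent on the level sets of $\pi_h$ and of the initial policies $\pi_{h_1},\dots,\pi_{h_k}$. It outputs $\pi_h$.
\end{itemize}
Our results hold for every order in which violated events are patched. Some of our lower bounds apply to a wider class of methods.

\begin{definition}[Report-Based Methods]
The \emph{report} of $h$ at $x$ is the pair $(\pi_h(x),\sigma(h(x)))$. A method is report-based if it starts from $h_0,\dots,h_k$ and changes them only by patches, and if the sets it patches on and the policy it outputs depend on $x$ only through present and past reports.
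\end{definition}

\section{Consistent Predictions}

In this section we record two facts about patching. The initial models $h_0,\dots,h_k$ may be arbitrary here. Let $R$ be an upper bound on $\|(h_i-\mu)_j\|$ over all initial models $i$ and coordinates $j$.

\subsection{Patches as Projections}

The operator $P_Cg=g-\1_C\,\E[g|C]$ is the orthogonal projection of $L^2(\cD)$ onto the complement of $\1_C$. We apply it to vector valued functions one coordinate at a time. The next lemma follows directly from the definition of a patch.

\begin{lemma}\label{lem:proj}
Patching $h$ on $C$ replaces $h-\mu$ by $P_C(h-\mu)$. In particular, no coordinate of $h-\mu$ increases in norm. If $h$ was not $\alpha$-consistent on $C$, then $\|h-\mu\|^2$ falls by more than $\alpha^2$.
\end{lemma}

\subsection{Estimating Payoffs}

All of our error terms are expressed through
\[
\xi=(k+1)d\,(\alpha/w+wR),\qquad\text{or}\qquad \xi=(k+1)d\alpha\ \text{ when }\Omega\subseteq\{0,1\}^d.
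\]
This can be made arbitrarily small by the choice of $w$ and $\alpha$. The following is essentially the payoff estimate of \cite{GGKR}, stated so that patched models need not remain bounded by $M$.

\begin{lemma}\label{lem:payoff}
Let $W_0,\dots,W_k$ be possibly empty sets that partition $\cX$. For each $l$, let $p_l$ be a policy, and let $g_l$ be obtained from an initial model by patches. If $g_l$ is $\alpha$-consistent on the intersection of $W_l$ with each level set of $p_l$, then
\[
\Big|\sum_l\E\big[\1_{W_l}\;p_l(x)\cdot(g_l(x)-y)\big]\Big|\le\xi .
\]
\end{lemma}

\begin{proof}
We may replace $y$ by $\mu(x)$. Fix $l$ and a coordinate $j$. Rounding $p_l(x)_j$ to the midpoint of its bucket changes the corresponding term by at most $w\,\E|(g_l-\mu)_j|\le wR$. After rounding, each of the $1/w$ buckets contributes at most $\alpha$ in absolute value. If $\Omega\subseteq\{0,1\}^d$, then $p_l(x)_j$ is the indicator of one level set, and the whole term is at most $\alpha$. Now sum over $l$ and $j$.
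\end{proof}

Taking $W_l=\{i^*=l\}$, $g_l=h_l$ and $p_l=\pi_{h_l}$ shows that whenever each $h_i$ is $\alpha$-consistent on $\calC_i$, the payoff of $\pi_\bh$ satisfies
\begin{equation}\label{eq:self}
|V-\E[s(x)]|\le\xi .
\end{equation}

\section{White Box and Black Box Ensembling of Specialists}

This section determines how well the two original methods combine coordinate specialists.

\paragraph{Interaction Model}
The decision maker chooses a subset of $[d]$, which we identify with its indicator vector. We call $\Omega\subseteq\{0,1\}^d$ an \emph{independence system} if it contains all singletons and is closed under taking subsets. It is a \emph{matroid} if, whenever $a,b\in\Omega$ and $|b|>|a|$, some $i\in b\setminus a$ has $a\cup\{i\}\in\Omega$.

\subsection{Parameters of the Constraints}

\begin{definition}[Rank, Cover Number and Locality Gap]
Let $\Omega$ be an independence system. Its rank is $r=\max_{a\in\Omega}|a|$. Its cover number is $\chi=\max\{\sum_iu_i:u\ge0,\ \sigma(u)\le1\}$. An action $a$ is \emph{locally optimal} for $v\ge0$ if $v\cdot b\le v\cdot a$ for all $b\in\Omega$ with $|b\setminus a|\le1$. The locality gap $\lambda$ is the least number such that $\sigma(v)\le\lambda\,v\cdot a$ for all such $v$ and $a$.
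\end{definition}

By duality, $\chi$ is the least total weight of feasible sets that fractionally cover $[d]$. We have $\chi\ge d/r$, and averaging $u$ shows that equality holds when the symmetries of $\Omega$ are transitive on coordinates. Comparing a local optimum with singletons gives $1\le\lambda\le r$. Matchings have $\lambda\le2$: charge each edge of an optimal matching to the edges of the local optimum that it meets. The middle edge of a path with three edges attains this bound.

The locality gap enters our upper bounds through the values at which single coordinates become worth selecting. Write $q[i\leftarrow z]$ for $q$ with coordinate $i$ replaced by $z$.

\begin{lemma}[Thresholds]\label{lem:threshold}
Let $\Omega$ be an independence system. For every $q\in\R^d$ there is a vector $\theta\ge0$ such that $\sigma(\theta)\le\lambda\sigma(q)$ and
\[
z\le\theta_i+\sigma(q[i\leftarrow z])-\sigma(q)\qquad\text{for all }i\in[d],\ z\in\R .
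\]
\end{lemma}

It enters our lower bounds through distributions on which no specialist's knowledge shows in its report.

\begin{definition}[Silent Distributions]
A distribution is silent if, for exact specialists, there is an action $a$ that is the unique maximizer for $h_i(x)$ and satisfies $a\cdot h_i(x)=a\cdot m$, for all $x$ and all $i=0,\dots,k$.
\end{definition}

On a silent distribution all reports are constant, so a report-based method can patch only on $\cX$. This changes nothing, because every model has mean $m$. The output is then a constant action, and $V\le\sigma(m)$.

\begin{lemma}\label{lem:silent}
For every independence system and every $\varepsilon>0$, there is a distribution that is silent for coordinate specialists and has $\sigma(m)>0$ and $\OPT\ge(\lambda-\varepsilon)\sigma(m)$.
\end{lemma}

The proofs of Lemmas \ref{lem:threshold} and \ref{lem:silent} are in Appendix \ref{ap}.

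\subsection{Utility Guarantees}

\begin{theorem}[White Box]\label{thm:white}
Let $\Omega$ be an independence system. On exact coordinate specialists, the white box method satisfies $\OPT\le r(V+\xi)$. If $r\ge5$, then for every $\varepsilon>0$ there is a distribution on which $\OPT/V\ge(r-1)/2-\varepsilon$ for all sufficiently small $\alpha$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Coordinate $i$ of $h_i-\mu$ starts at zero and stays there by Lemma \ref{lem:proj}. Model $i$ can always propose $\{i\}$ or $\emptyset$. Hence $s(x)\ge\max(0,\max_i\mu_i(x))\ge\sigma(\mu(x))/r$, and we apply \eqref{eq:self}.
\end{proof}

In the lower bound, two models win all of the first round, so the selection events reveal nothing about the others. During that round a third model learns about two further coordinates from its own level sets. It then has the highest self-assessment on every context, and nothing more is revealed.

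The black box method has a different weakness: an action can show that a coordinate is worth selecting without showing how much it is worth.

\begin{theorem}[Black Box]\label{thm:black}
Let $\Omega$ be an independence system. On exact coordinate specialists, the black box method satisfies $\OPT\le(\chi+\lambda)(V+2\xi)$. For every $\varepsilon\in(0,1)$ there is a distribution with $\OPT>0$ on which every function of the specialists' initial actions, including the black box policy, earns at most $\OPT/(\max(\chi,\lambda)-\varepsilon)$.
\end{theorem}

The remaining proofs are in Appendix \ref{ap}. The two methods are incomparable. For choosing one item, the white box ratio is $1$ and the black box ratio is at least $d$. For $\Omega=\{0,1\}^d$ with $d\ge5$, the black box ratio is at most $2$ and the white box ratio is at least $(d-1)/2$.

\section{Shared Ensembling Method}

This section describes a report-based method that meets the lower bound of Lemma \ref{lem:silent}.

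\paragraph{Interaction Model}
The decision maker has white box access to $h_1,\dots,h_k$ and adds the baseline $h_0$ to the ensemble. The method is not told the blocks or the confidence, or that the models are specialists at all. The set $\Omega$ is again any compact subset of $[0,1]^d$.

\subsection{Ensembling Models}

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1: Shared Ensembling}\\[3pt]
\textbf{Input:} models $h_0,\dots,h_k$, tolerance $\alpha$, bucket width $w$.\\
\textbf{While} some model is not $\alpha$-consistent on some $C\in\calC_0\cup\dots\cup\calC_k$:\\
\hspace*{1.5em}patch \emph{every} model on $C$, then recompute $\calC_0,\dots,\calC_k$.\\
\textbf{Output:} the ensemble policy $\pi_\bh$.
\end{minipage}}
\end{center}

The output satisfies all of the white box consistency conditions, and hence the guarantees that follow from them. Because the same projection is applied to every model, linear relations between the models and $\mu$ also survive debiasing.

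To make this precise, let $U$ be the space of tuples $\bv=(v_0,\dots,v_k)$ in which each $v_i-v_0$ is supported on $B_i$. The \emph{pooled prediction} of $\bv\in U$ is
\[
\Phi(\bv)=v_0+\frac1\kappa\sum_{i=1}^k(v_i-v_0).
\]

\begin{lemma}[Invariance]\label{lem:inv}
If $\sum_ic_i=1$, then $\|\sum_ic_ih_i-\mu\|$ never increases during Algorithm 1. If the inputs are specialists with error $\eta$, then at all times $\bh(x)\in U$ for all $x$, and $\|\Phi(\bh)-\mu\|\le\eta$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:proj}, an iteration applies $P_C$ to $\sum_ic_ih_i-\mu=\sum_ic_i(h_i-\mu)$. It also applies $P_C$ to each $h_i-h_0$, which keeps zero coordinates zero. Finally, the coefficients of $\Phi$ sum to one, and $\Phi(\bh)=f$ initially.
\end{proof}

\subsection{Convergence of Shared Ensembling}

By Lemma \ref{lem:proj}, each iteration lowers $\sum_i\|h_i-\mu\|^2$ by more than $\alpha^2$. Algorithm 1 therefore stops within $(k+1)dR^2/\alpha^2$ iterations. When it stops, the models nearly agree. For a tuple of vectors $\bv$ with average $\bar v$, define its \emph{disagreement} as
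\[
G(\bv)=\max_i\sigma(v_i)-\sigma(\bar v)\ \ge 0.
\]
If $G(\bv)=0$, then any maximizer $a$ for $\bar v$ has $a\cdot v_i=\max_l\sigma(v_l)$ for all $i$. That is, all the vectors regard $a$ as optimal and assign it the same value.

\begin{lemma}[Agreement]\label{lem:agree}
The output of Algorithm 1 satisfies $\E[s(x)-\pi_\bh(x)\cdot h_i(x)]\le2\xi$ for every $i$. Consequently $\E[G(\bh(x))]\le2\xi$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:payoff} with $W_l=\{i^*=l\}$, $p_l=\pi_{h_l}$ and $g_l=h_i$ gives $\E[\pi_\bh\cdot h_i]\ge V-\xi$. Combine this with \eqref{eq:self}. For the second claim, average over $i$ and use $\sigma(\bar h)\ge\pi_\bh\cdot\bar h$.
\end{proof}

\subsection{Utility Guarantees}

Since $\sigma$ is $\sqrt d$-Lipschitz, Lemma \ref{lem:inv} gives, for specialists with error $\eta$,
\begin{equation}\label{eq:opt}
\OPT\le\E[\sigma(\Phi(\bh(x)))]+\sqrt d\,\eta .
\end{equation}
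It remains to bound the value of the pooled prediction when the models agree. This depends only on the geometry of $\Omega$.

\begin{theorem}[Independence Systems]\label{thm:shared}
Let $\Omega$ be an independence system. On coordinate specialists with error $\eta$, Algorithm 1 satisfies
\[
\OPT\le\lambda V+3r\xi+\sqrt d\,\eta .
\]
No report-based method achieves a factor smaller than $\lambda$, even when $\eta=0$. Moreover, $\lambda=1$ if and only if $\Omega$ is a matroid.
\end{theorem}

\begin{proof}
Fix $x$, and let $q=h_0(x)$ and $\phi=\Phi(\bh(x))$ for the final models. By Lemma \ref{lem:inv}, $h_i(x)=q[i\leftarrow\phi_i]$. Lemma \ref{lem:threshold} then gives $\phi_i\le\theta_i+s(x)-\sigma(q)$ for every $i$. Since $\pi_\bh(x)\cdot q\le\sigma(q)\le s(x)$,
\[
\sigma(\phi)\le\sigma(\theta)+r\big(s(x)-\sigma(q)\big)\le\lambda s(x)+r\big(s(x)-\pi_\bh(x)\cdot h_0(x)\big).
\]
By \eqref{eq:self} and Lemma \ref{lem:agree}, the right side has expectation at most $\lambda(V+\xi)+2r\xi$. Now use \eqref{eq:opt} and $\lambda\le r$. The lower bound is Lemma \ref{lem:silent}. The last claim is a form of the classical greedy characterization of matroids, and we include a proof in Appendix \ref{ap}.
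\end{proof}

For general constraints, we ask when agreement is enough for optimality.

\begin{definition}[Aggregating Constraints]
Fix the blocks and $\kappa$. The set $\Omega$ is \emph{aggregating} if every $\bv\in U$ with $G(\bv)=0$ satisfies $\sigma(\Phi(\bv))\le\max_i\sigma(v_i)$.
\end{definition}

\begin{lemma}\label{lem:aggregating}
If $\Omega$ is aggregating, then on specialists with error $\eta$, Algorithm 1 satisfies $V\ge\OPT-\sqrt d\,\eta-o(1)$ as $\xi\to0$, uniformly over instances with given $M$ and $R$. If $\operatorname{conv}\Omega$ is a polytope, the last term is at most $c\xi$, where $c$ depends only on $\Omega$, the blocks and $\kappa$.
\end{lemma}

\begin{definition}[Entering Number]
Suppose that $\operatorname{conv}\Omega$ is a polytope with at least two vertices. Its entering number $\kappa^*$ is the maximum, over ordered pairs $(a,b)$ of adjacent vertices, of the number of blocks $B_i$ for which $b|_{B_i}$ is not a scalar multiple of $a|_{B_i}$.
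\end{definition}

With singleton blocks, this counts the coordinates that go from zero to positive along an edge.

\begin{theorem}[Polytopes]\label{thm:polytope}
If $\kappa\ge\kappa^*$, then $\Omega$ is aggregating, so Algorithm 1 satisfies $V\ge\OPT-\sqrt d\,\eta-c\xi$. If $\kappa<\kappa^*$, there is a silent distribution with $\OPT>\sigma(m)$, on which every report-based method is suboptimal.
\end{theorem}

For example, a choice between two disjoint routes of $n$ roads each requires confidence $n$ when there is one specialist per road. A family of sets of equal size has $\kappa^*=1$ for singleton blocks exactly when it is the family of bases of a matroid, by the characterization of matroid polytopes through their edge directions \cite{GGMS}. The threshold also depends on the origin. Replacing each action $a$ by $(a+\1)/2$ gives an equivalent optimization problem with $\kappa^*=0$ for singleton blocks, because every coordinate now affects every self-assessment.

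Nondegenerate convex programs need no overconfidence.

\begin{lemma}[Convex Programs]\label{lem:licq}
Let $\Omega$ be defined by $a\ge0$, affine equalities, and finitely many continuously differentiable convex inequalities. Suppose that the gradients of the active constraints are linearly independent at each point of $\Omega$. Then $\Omega$ is aggregating for coordinate specialists.
\end{lemma}

The proofs of Lemmas \ref{lem:aggregating} and \ref{lem:licq} and of Theorem \ref{thm:polytope} are in Appendix \ref{ap}. We close the section with a guarantee for arbitrary models, stated in terms of the models \emph{before} debiasing.

\begin{corollary}
For any $\Omega$, any initial models $h_i$, and any probability vector $p$, Algorithm 1 satisfies $V\ge\OPT-\sqrt d\,\|\sum_ip_ih_i-\mu\|-\xi$.
\end{corollary}

\begin{proof}
The final models satisfy $s(x)\ge\sigma(\sum_ip_ih_i(x))$ by convexity. Apply \eqref{eq:self}, the Lipschitz bound and Lemma \ref{lem:inv}.
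\end{proof}

This applies to the group specialists of \cite{GGKR}. If $\cX_1,\dots,\cX_k$ partition $\cX$, then the models $m+k\1_{\cX_i}(\mu-m)$ average to $\mu$. So exact group specialists with confidence $k$ reach the optimum under any constraints.

\section{Interpreting the Experiments}

We return to the experiments of \cite{GGKR}, first at the level of the distribution and then on a finite sample.

\subsection{The Constraint Sets}

Experiment C uses $a\ge0$, $a_1+a_2\le0.5$, $a_2+a_3\le0.6$ and $a_4\le1$. The active constraints are always linearly independent, so by Lemma \ref{lem:licq} the shared method reaches the optimum from exact coordinate specialists. If $0.6$ is changed to $0.5$, then $(0,0.5,0,0)$ becomes adjacent to $(0.5,0,0.5,0)$. By Theorem \ref{thm:polytope}, no report-based method then has this guarantee.

Experiment A uses $a\ge0$, $\sum_ia_i=1$ and $a^\top\Sigma a\le\rho$, for a covariance matrix $\Sigma$. Independence can fail at $a$ only if the last constraint is tight and $\Sigma a$ is constant on the support of $a$. In that case $\rho$ is the least variance attainable on that support. So Lemma \ref{lem:licq} applies for all but at most $2^d$ feasible values of $\rho$.

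\subsection{Agreement on a Finite Sample}

The experiments used the white box method, which Lemma \ref{lem:licq} does not cover. They debiased on $400$ points, and the constituent policies were observed to become nearly identical. We show that in the limit, such agreement by itself forces the best possible payoff on the sample.

For the rest of this section, $\cX$ is finite and each context has positive probability. If $\cD$ is an empirical distribution with distinct contexts, then $\mu(x)$ is the observed label and $\OPT$ is the optimum in hindsight. We assume $d\ge2$ and $0\notin\Omega$, as in Experiment A.

\begin{lemma}\label{lem:countable}
Let $\cP$ be a finite set of orthogonal projections of a finite dimensional inner product space. The closure $\cS(\cP)$ of the set of finite products of members of $\cP$ is compact and countable.
\end{lemma}

\begin{theorem}[Agreement Forces Memorization]\label{thm:mem}
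Fix $\cD$. For Lebesgue almost every estimate $f\in\R^{\cX\times d}$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. Let $g_1,\dots,g_d$ be obtained from the coordinate specialists by arbitrary, possibly different, finite sequences of patches. Then for every $x$,
\[
G(g_1(x),\dots,g_d(x))\le\delta\quad\Longrightarrow\quad\min_i\|g_i(x)-\mu(x)\|_2\le\varepsilon .
\]
\end{theorem}

\begin{corollary}\label{cor:mem}
For almost every $f$, the following hold along any sequence of runs with $\xi\to0$. The shared method has $V\to\OPT$. The white box method has $V\to\OPT$ provided that its final models satisfy $\pi_{g_i}(x)-\pi_{g_l}(x)\to0$ for all $i$, $l$ and $x$.
\end{corollary}

The proofs are in Appendix \ref{ap}. No relation between $f$ and the labels is assumed. Reaching the optimum on the debiasing sample is therefore not in itself evidence that the specialists' knowledge was combined. There is no conflict with Theorem \ref{thm:polytope}, since $f=\mu$ may lie in the exceptional null set.

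\section{Discussion of Limitations}

A decision maker who can read the predictions and knows who specializes in what can simply splice them together. Our results concern what general purpose ensembling achieves without that knowledge, and what actions and self-assessments can convey. The lower bounds are worst case and use labels of both signs. The white box lower bound uses dependent coordinates, and we do not know whether it holds for independent ones. A gap of about a factor of two remains for each original method. We work with exact expectations, and we do not bound the constant $c$ in Theorem \ref{thm:polytope}. Finally, Theorem \ref{thm:mem} gives no rate, so it does not establish that memorization occurred at the tolerance used in \cite{GGKR}.

\appendix
\section{Proofs}\label{ap}

In every example below, the label is $y=\mu(x)$.

\begin{proof}[Proof of Lemma \ref{lem:threshold}]
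Let
\[
\theta_i=\sigma(q)-\max_{b\in\Omega:\ i\in b}\ \sum_{j\in b\setminus\{i\}}q_j .
\]
This is nonnegative because $b\setminus\{i\}$ is feasible. The maximizing $b$ shows that $\sigma(q[i\leftarrow z])\ge z+\sigma(q)-\theta_i$, which is the displayed inequality of the lemma.

Let $a$ be optimal for $q$. For $i\in a$, the maximum above is attained by $a$, so $\theta_i=q_i$. Thus $\theta\cdot a=\sigma(q)$. If $b\in\Omega$ and $b\setminus a=\{i\}$, then $\theta\cdot b=\theta_i+\sum_{j\in b\setminus\{i\}}q_j\le\sigma(q)$. If $b\subseteq a$, then $\theta\cdot b\le\theta\cdot a$. So $a$ is locally optimal for $\theta$, and $\sigma(\theta)\le\lambda\sigma(q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:silent}]
A local optimum of value zero forces $v=0$. We may therefore choose $v\ge0$ and a local optimum $a$ with $v\cdot a>0$ and $\sigma(v)\ge(\lambda-\varepsilon/2)\,v\cdot a$. For small $\delta>0$, obtain $v'$ from $v$ by adding $\delta$ on $a$ and subtracting $\delta$ off $a$. With probability $1-\delta$, let $\mu=v'$. Otherwise let $\mu$ equal $v'$ on $a$ and $-L$ off $a$. Take $L\ge1$ large enough that $m$ is negative off $a$.

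The baseline has unique maximizer $a$. For $i\ge1$, the vector $h_i(x)$ equals $v'$ on $a$, is at most $v'_i$ in coordinate $i$, and is negative off $a\cup\{i\}$. Its maximizers therefore lie within $a\cup\{i\}$. Any feasible $b\subseteq a\cup\{i\}$ other than $a$ has
\[
h_i(x)\cdot(b-a)\le v'\cdot(b-a)\le v\cdot(b-a)-\delta<0 .
\]
So the distribution is silent, with $\sigma(m)=v'\cdot a$. Also $\OPT\ge(1-\delta)\sigma(v')$. Taking $\delta$ small finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:white}]
Relabel the coordinates so that $[r]\in\Omega$. Fix $0<\delta\le1/5$, put $A=1+2\delta$ and $L=4/\delta$, and let $\alpha<\delta^2/(8d)$. A context consists of independent variables $\zeta,\beta_3,\dots,\beta_r$. Here $\zeta$ is uniform on $\{1,2\}$, and each $\beta_j$ is a bit that equals $1$ with probability $1-\delta$. The labels are as follows.
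\begin{itemize}
\item For $j\in\{1,2\}$, $\mu_j=A$ if $\zeta=j$, and $\mu_j=-L$ otherwise.
\item $\mu_3=1+\delta$ if $\beta_3=1$, and $\mu_3=-L$ otherwise.
\item For $4\le j\le r$, $\mu_j=1$ if $\beta_j=1$. Otherwise $\mu_j=-L$, except that $\mu_j=-1$ when $j\in\{4,5\}$ and $\beta_j=\beta_3=0$.
\item For $j>r$, $\mu_j=-1$.
\end{itemize}
Every coordinate of $m$ is at most $-1$. For $j\in\{4,5\}$, we have $\E[\mu_j|\beta_3=1]=-3-\delta$ and $\E[\mu_j|\beta_3=0]=1-2\delta$.

The \emph{cells} of model $i$ are the atoms of $(\zeta,\beta_i)$ if $3\le i\le r$, and the atoms of $\zeta$ otherwise. Each model has at most four cells, each of probability at least $\delta/2$. Let $g_i$ equal $\mu_i$ in coordinate $i$, and the average of $\mu_j$ over the cell in each coordinate $j\ne i$. The positive coordinates of $g_i$ are:
\begin{itemize}
\item coordinate $\zeta$, with value $A$;
\item coordinate $i$, when $3\le i\le r$ and $\beta_i=1$;
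\item coordinates $4$ and $5$, each with value $1-2\delta\ge3/5$, when $i=3$ and $\beta_3=0$.
\end{itemize}
All other coordinates are at most $-1$. So $\pi_{g_i}$ selects exactly the listed coordinates, and is constant on the cells of model $i$. Since $2(1-2\delta)\ge1+\delta$, at every context
\begin{equation}\label{eq:margin}
\sigma(g_3)\ge A+1+\delta,\qquad \sigma(g_i)\le A+1\quad(i\ne3).
\end{equation}

We claim that at the end of every round, $h_i-g_i$ is constant on the cells of model $i$, and each of its coordinates has squared norm at most $8\alpha^2/\delta$. Coordinate $i$ is always zero, so only the others matter.

In the first round, model $i$ selects $\{i\}$ if $\mu_i>0$ and $\emptyset$ otherwise, and $i^*=\zeta$. Thus $\calC_i$ consists of unions of cells of model $i$, and contains each cell. The coordinates $j\neq i$ of $h_i$ start constant, so they remain constant on cells. At the end of the round, consistency gives $|(h_i-g_i)_j|\le\alpha/p$ on a cell of probability $p$. Summing $\alpha^2/p$ over the cells proves the claim for this round.

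Suppose that the claim holds after some round. Then at every context $\|h_i-g_i\|_\infty\le4\alpha/\delta<\delta/(2d)$. Hence $h_i$ and $g_i$ have the same signs, $\pi_{h_i}=\pi_{g_i}$, and $|\sigma(h_i)-\sigma(g_i)|<\delta/2$. By \eqref{eq:margin}, $i^*=3$ everywhere. The next collection $\calC_i$ therefore again consists of unions of cells. On such a union $C$ we have $\E[\mu-g_i|C]=0$, so a patch applies $P_C$ to $h_i-g_i$. This preserves the claim.

The output policy is thus $\pi_{g_3}$, and
\[
V=A+(1-\delta)(1+\delta)+2\delta(1-2\delta),\qquad \OPT\ge A+(1-\delta)(r-2).
\]
As $\delta\to0$, the right sides tend to $2$ and $r-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:black}]
Let $h$ be the final model, let $h_i$ be the initial specialists, and put $E_i=\{x:i\in\pi_{h_i}(x)\}$. Take $\theta$ from Lemma \ref{lem:threshold} with $q=m$. On $E_i$ we have $\mu_i\ge0$, since dropping $i$ is feasible. Off $E_i$ we have $\sigma(h_i(x))\le\sigma(m)$, so $\mu_i\le\theta_i$. In both cases $\mu_i\le\theta_i+\mu_i\1_{E_i}$. With $u_i=\E[\mu_i\1_{E_i}]\ge0$, this gives
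\[
\OPT\le\sigma(\theta)+\sum_iu_i\le\lambda\sigma(m)+\chi\sigma(u).
\]
For any $b\in\Omega$, the set $\{i\in b:x\in E_i\}$ is feasible. Since $h$ is consistent on each $E_i$,
\[
\E[\sigma(h)]\ge\sum_{i\in b}\E[h(x)_i\1_{E_i}]\ge u\cdot b-d\alpha .
\]
As $\cX$ is the disjoint union of two level sets, $\|\E[h]-m\|_\infty\le2\alpha$. Jensen's inequality then gives $\E[\sigma(h)]\ge\sigma(m)-2d\alpha$. Lemma \ref{lem:payoff} with the trivial partition gives $\E[\sigma(h)]\le V+\xi$, and $2d\alpha\le\xi$. So both $\sigma(u)$ and $\sigma(m)$ are at most $V+2\xi$, which proves the upper bound.

The factor $\lambda$ in the lower bound is Lemma \ref{lem:silent}. For the factor $\chi$, now take $u\ge0$ with $\sigma(u)\le1$ and $\sum_iu_i=\chi$. Let $\cX=\{0,\dots,d\}$. Context $0$ has probability $\delta$ and label $-(3/\delta)\1$. Context $i\ge1$ has probability $(1-\delta)/d$ and label $\delta\1+d\,u_ie_i$, where $e_i$ is the $i$th unit vector. Since $u_i\le1$, every coordinate of $m$ is negative. Specialist $i$ therefore selects $\{i\}$ when $x\ne0$ and $\emptyset$ when $x=0$.

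A function of these actions earns at most $\sigma(u+\delta\1)\le1+d\delta$, whereas $\OPT\ge(1-\delta)\chi$. We take $\delta$ small. By induction on its patches, the black box model is a function of the initial actions, and so is its policy.
\end{proof}

\begin{proof}[Proof of the last claim of Theorem \ref{thm:shared}]
Let $\Omega$ be a matroid, and let $a$ be locally optimal for $v\ge0$. For $t\ge0$, let $S_t=\{i:v_i>t\}$. Suppose that $(a\cap S_t)\cup\{i\}$ is feasible for some $i\in S_t\setminus a$. Extend it to a maximal feasible subset of $a\cup\{i\}$. This subset omits at most one element of $a$, of weight at most $t<v_i$, which contradicts local optimality. So by the exchange property, $|a\cap S_t|\ge|b\cap S_t|$ for every $b\in\Omega$. Integrating over $t$ gives $v\cdot a\ge v\cdot b$, and hence $\lambda=1$.

Conversely, suppose that $|b|>|a|$ and that no element of $b\setminus a$ can be added to $a$. Then $a$ is locally optimal for the indicator vector of $a\cup b$, but it is not optimal. So $\lambda>1$.
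\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:aggregating}]
Let $F(\bv)=\sigma(\Phi(\bv))-\max_i\sigma(v_i)$. By \eqref{eq:self} and \eqref{eq:opt},
\[
\OPT\le V+\xi+\sqrt d\,\eta+\E[F(\bh(x))].
\]
Both $F$ and $G$ are continuous and positively homogeneous on $U$. Fix $\varepsilon>0$. The unit vectors with $F\ge\varepsilon$ form a compact set, on which $G>0$ because $\Omega$ is aggregating. Hence there is $c_\varepsilon\ge0$ with $F(\bv)\le\varepsilon\|\bv\|_2+c_\varepsilon G(\bv)$ on $U$. Lemmas \ref{lem:proj} and \ref{lem:agree} give
\[
\E[F(\bh(x))]\le\varepsilon\sqrt{(k+1)d}\,(M+R)+2c_\varepsilon\xi ,
\]
which proves the first claim.

If $\operatorname{conv}\Omega$ is a polytope, then $U$ is covered by finitely many polyhedral cones on each of which $F$ and $G$ are linear. Choose finitely many generators for each cone. At a generator, either $G>0$, or $G=0$ and $F\le0$. So for some $c'\ge0$, the inequality $F\le c'G$ holds at every generator, and hence on $U$. Take $c=1+2c'$.
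\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polytope}]
Suppose that $\kappa\ge\kappa^*$, and let $\bv\in U$ have $G(\bv)=0$. Write $v_i=v_0+\kappa t^i$, with $t^i$ supported on $B_i$. Choose a vertex $a$ that is optimal for $\bar v$. Then $a$ is optimal for every $v_i$, and $a\cdot t^i=0$.

Let $b$ be adjacent to $a$, and put $\gamma=(a-b)\cdot v_0\ge0$. Optimality for $v_i$ gives $(b-a)\cdot t^i\le\gamma/\kappa$. If $b|_{B_i}$ is a multiple of $a|_{B_i}$, then $(b-a)\cdot t^i=0$. At most $\kappa^*$ blocks are not of this kind, so
\[
(b-a)\cdot\Phi(\bv)=-\gamma+\sum_i(b-a)\cdot t^i\le-\gamma+\kappa^*\gamma/\kappa\le0 .
\]
A vertex with no improving neighbor is optimal. Hence $\sigma(\Phi(\bv))=a\cdot\Phi(\bv)=a\cdot v_0=\sigma(v_0)$, and $\Omega$ is aggregating.

Now suppose that $\kappa<\kappa^*$. Let $(a,b)$ attain the entering number, and let $I$ index the $\kappa^*$ blocks that it counts. For $i\in I$, choose $z^i$ supported on $B_i$ with $a\cdot z^i=0$ and $b\cdot z^i=1$. For the other blocks put $z^i=0$. Choose $\gamma\in(\kappa,\kappa^*)$, a vector $z^0$ with $(a-b)\cdot z^0=\gamma$, and a vector $u$ whose maximizers over $\operatorname{conv}\Omega$ are exactly the edge $[a,b]$. Take two equally likely contexts, with labels
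\[
\mu^\pm=u+\delta z^0\pm\delta\sum_{i\in I}z^i .
\]
Then $m=u+\delta z^0$, and the exact specialists predict $m\pm\delta\kappa z^i$. For small $\delta>0$, the only vertices that can be optimal for these vectors or for $m$ are $a$ and $b$. In each case $a$ beats $b$ by at least $\delta(\gamma-\kappa)>0$, and has value $a\cdot m$. So the distribution is silent. On the other hand $(b-a)\cdot\mu^+=\delta(\kappa^*-\gamma)>0$, so $\OPT>a\cdot m=\sigma(m)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:licq}]
Let $G(\bv)=0$, with $v_i=v_0+t_ie_i$. Some $a\in\Omega$ is optimal for all the $v_i$, and $t_i=0$ unless $a_i=0$. Since $\Omega$ is convex and the active gradients are independent, the Karush--Kuhn--Tucker conditions characterize optimality. That is, $a$ is optimal for $v$ if and only if
\[
v=n-\sum_{j:\,a_j=0}\nu_je_j,\qquad\nu\ge0,
\]
where $n$ is a combination of the gradients of the other active constraints, with nonnegative coefficients on the inequalities. By independence, the coefficients are unique.

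Let $(n,\nu)$ represent $v_0$. If $a_i=0$, then $v_i$ can only be represented by $(n,\nu-t_ie_i)$, so $t_i\le\nu_i$. Hence $\Phi(\bv)=v_0+t$ has the valid representation $(n,\nu-t)$. So $a$ is optimal for $\Phi(\bv)$, with value $a\cdot v_0=\sigma(v_0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:countable}]
We include the identity as the empty product. Compactness holds because all products have norm at most one. Let $\Pi$ be the projection onto the intersection $E$ of the ranges of the members of $\cP$. Call a product \emph{complete} if every member of $\cP$ occurs in it. We first show that there is $c\ge1$ such that
\begin{equation}\label{eq:contract}
\|z-\Pi z\|^2\le c\,(\|z\|^2-\|Qz\|^2)\qquad\text{for all $z$ and all complete }Q.
\end{equation}
We use induction on $|\cP|$. When $\cP$ is empty, $\Pi$ is the identity and there is nothing to prove.

Otherwise write $Q=Q''PQ'$, where $Q'$ is a complete product for $\cP\setminus\{P\}$. Let $E'$ be the intersection of the ranges for this smaller family, and put $\Delta=\|z\|^2-\|Qz\|^2$. Norms never increase along the product. So by induction $z$ is within $\sqrt{c'\Delta}$ of $E'$, for some constant $c'$. Since $Q'$ is a contraction that fixes $E'$, we get $\|Q'z-z\|\le2\sqrt{c'\Delta}$. Also $\|Q'z-PQ'z\|^2=\|Q'z\|^2-\|PQ'z\|^2\le\Delta$. Hence
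\[
\operatorname{dist}(z,E')+\operatorname{dist}(z,\operatorname{range}P)\le(3\sqrt{c'}+1)\sqrt\Delta .
\]
The left side is a seminorm with kernel $E$. In finite dimension it is therefore at least a positive multiple of $\|z-\Pi z\|$. There are finitely many choices of $P$, so \eqref{eq:contract} follows.

Every product fixes $E$ and maps $E^\perp$ into itself. By \eqref{eq:contract}, a complete product has norm at most $\rho=\sqrt{1-1/c}<1$ on $E^\perp$. Reading from the right, cut any product into minimal complete pieces and an incomplete remainder. If there are at least $N$ pieces, the product is within $\rho^N$ of $\Pi$.

We now prove countability, again by induction on $|\cP|$, the empty case being trivial. The set $\mathcal B=\cP\cup\bigcup_{P\in\cP}\cS(\cP\setminus\{P\})$ is compact and countable, and contains the identity. A minimal complete piece is a product of two members of $\mathcal B$, and the remainder lies in $\mathcal B$. So a product with fewer than $N$ pieces lies in the set $\mathcal B^{2N}$ of $2N$-fold products, which is compact and countable. Given $Q\in\cS(\cP)$ with $Q\ne\Pi$, choose $N$ with $\rho^N<\|Q-\Pi\|$. Products converging to $Q$ eventually have fewer than $N$ pieces, so $Q\in\mathcal B^{2N}$. Thus $\cS(\cP)\subseteq\{\Pi\}\cup\bigcup_N\mathcal B^{2N}$.
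\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mem}]
Let $\cS=\cS(\{P_C:\emptyset\ne C\subseteq\cX\})$, and view its members as matrices indexed by $\cX$. By Lemma \ref{lem:proj}, the patched models have the form $g_i=\mu+Q_i(h_i-\mu)$ with $Q_i\in\cS$. We use this formula to define $g_1,\dots,g_d$ for every tuple in $\cS^d$.

Fix such a tuple, a context $x$, and indices $i\ne l$ such that row $x$ of $Q_i$ is nonzero. Call $f$ \emph{bad} for these choices if some $a\in\Omega$ with $a_i>0$ satisfies
\[
a\cdot g_i(x)=\sigma(g_i(x))=\sigma(g_l(x)).
\]
The bad set is a countable union of closed sets, and we claim that it is null. Fix every coordinate function of $f$ except $f_i\in\R^\cX$. This fixes $g_l(x)$ and all coordinates of $g_i(x)$ except $z=g_i(x)_i$, which is a nonconstant affine function of $f_i$. If the displayed condition holds at one value of $z$, then $a_i>0$ implies that $\sigma(g_i(x))>\sigma(g_l(x))$ at every larger value. So it holds for at most one $z$, and the bad $f_i$ lie in a hyperplane. Fubini's theorem proves the claim. By Lemma \ref{lem:countable} there are only countably many choices, so almost every $f$ is bad for none of them. Fix such an $f$.

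Suppose that a tuple in $\cS^d$ has $G(g_1(x),\dots,g_d(x))=0$. Then some $a\in\Omega$ is optimal for all the $g_i(x)$, with a common value. Since $0\notin\Omega$, we have $a_i>0$ for some $i$. As $f$ is not bad, row $x$ of $Q_i$ is zero, so $g_i(x)=\mu(x)$.

The tuples with $\min_i\|g_i(x)-\mu(x)\|_2\ge\varepsilon$ form a compact subset of $\cS^d$. We have shown that the disagreement at $x$ is positive on this subset, and it is continuous. It is therefore bounded below there by a positive number. Take $\delta$ smaller than these bounds for all $x\in\cX$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mem}]
Let $g_i$ be the final models, $s$ their highest self-assessment, and $\pi$ the ensemble policy. We first show that $\E[s-\pi\cdot g_i]\to0$ for each $i\in[d]$. For the shared method this is Lemma \ref{lem:agree}.

For the white box method, Lemma \ref{lem:payoff} with the model $g_i$ and the policy $\pi_{g_i}$ on every set $\{i^*=l\}$ gives $|\E[\pi_{g_i}\cdot(g_i-y)]|\le\xi$. The norms $\|g_i-\mu\|$ are bounded, and $\pi-\pi_{g_i}\to0$ by assumption. Hence $\E[\pi\cdot g_i]-V\to0$, and the claim follows from \eqref{eq:self}.

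Averaging over $i$ gives $\E[G(g_1(x),\dots,g_d(x))]\to0$. Since $\cX$ is finite, the disagreement tends to zero at every context. Theorem \ref{thm:mem} then gives $s(x)\ge\sigma(\mu(x))-o(1)$ for every $x$. By \eqref{eq:self}, $V\ge\OPT-o(1)$. No policy earns more than $\OPT$, so $V\to\OPT$.
\end{proof}

\end{document}
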